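\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Cube-Root Law for Submitting Jobs to an Overloaded Pool of Markov Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resource allocator (RA) submits jobs to a pool of $n$ identical Markov machines (MMs) without seeing how many of them are free. A job earns a revenue if some MM is free, and is rejected with a penalty otherwise. The RA learns the outcome at once, and it receives Poisson samples of the number of free MMs at rate $\mu$. Assuming Poisson job arrivals at a fixed load above capacity, we find how much revenue the best policy loses as $n\to\infty$, for every buffer size. For $\mu=O(n^{1/3})$, the loss is of order $n^{1/3}$, and its exact constant is the value of a Brownian boundary problem. In particular, $o(n^{1/3})$ samples per unit time have no first-order value. For $n^{1/3}\ll\mu\ll n/\log n$, the loss is asymptotic to an explicit multiple of $\sqrt{(n/\mu)\log(\mu^3/n)}$, and we also find asymptotically optimal policies for joint sampling and submission. From there up to $\mu=n$, the loss is of order $n/\mu$. The bounds are attained by \emph{pacing policies}, which keep a safety margin that depends on the \emph{age of the estimate}. The case with no samples gives an asymptotic solution, in overload, of the multi-server admission problem of Lin and Ross.
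\end{abstract}

\section{Introduction}
Compute is usually offered as a pool of many units behind one address, and a request fails only when all of them are taken. A user of such a pool faces two risks. Submitting too slowly leaves units idle, and submitting too quickly causes rejections. Status samples reduce both risks. The basic design question is how fresh these samples must be for the pool to be used well.

The work in \cite{source} argues that the tracking of a Markov machine (MM) should be judged by the revenue that it produces. For one MM, it finds the optimal submission time as a function of the age of the estimate. The solution rests on the fact that every submission leaves the MM in a known state. This fails in a pool. A rejection still reveals the state, but an acceptance only shows that some MM was free. The resource allocator (RA) must therefore plan an entire sequence of submissions on one aging estimate. Even with no samples and no internal jobs, this is the multi-server problem of Lin and Ross \cite{linross}, who solved the single-server case and proposed heuristics for the rest.

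In this work, we solve the problem asymptotically for $n$ identical MMs, when feedback is instantaneous and jobs arrive at a fixed load above capacity. An RA that always sees the state comes within $O(1)$ of the revenue of a fully used pool. With Poisson samples at rate $\mu$, we show that the optimal loss per unit time has order
\begin{align*}
\begin{cases}
n^{1/3}, & \mu=O(n^{1/3}),\\
\sqrt{(n/\mu)\log(\mu^3/n)}, & n^{1/3}\ll\mu\ll n/\log n,\\
n/\mu, & n/\log n\lesssim\mu\leq n.
\end{cases}
\end{align*}
We identify the leading constant in the first two regimes. In the first, it is the value of a variational problem, which we bound but do not solve in closed form. In the second, it is explicit. The lower bounds hold for all history-dependent policies and all buffer sizes, and the matching policies need no buffer.

The first regime shows that rejections are a very effective source of information. With no samples at all, the RA loses $\Theta(n^{1/3})$, far less than the $\sqrt n$ fluctuation in the number of completions per unit time. An RA that only fills the vacancies reported by its last sample needs order $n^{2/3}$ samples per unit time to do as well. Our results also answer large-pool versions of the two questions left open in \cite{source}: the joint design of sampling and submission (first two regimes), and the division of a sampling budget (second regime).

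\section{Related Work}
Query-based sampling of Markov sources is studied under binary freshness in \cite{akar}. The work in \cite{multi} allocates sampling rates among MMs that have separate job streams and a fixed submission rule. The work in \cite{banerjee} finds threshold sampling policies for one MM in discrete time. More recently, \cite{chadaga} proves threshold and indexability results for dispatching to queues whose backlogs are revealed at every dispatch, and \cite{bond} studies admission from delayed capacity records. The work in \cite{bray} considers an overloaded loss system and asks how much of the future the controller needs to see. Here, the controller does not see the present.

The closest models are those of \cite{source} and \cite{linross}, and both are special cases of ours. We borrow from \cite{source} the decomposition of the revenue into cycles and the linearization of the resulting ratio. The work in \cite{honhon} extends \cite{linross} to finite queues and renewal arrivals, and gives a heuristic and a bound based on state aggregation. To our knowledge, even the order of growth of the optimal loss in \cite{linross} was not known.

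The closest scaling result comes from dynamic pricing. The work in \cite{moving} considers a buyer whose value is a random walk with step $\epsilon$, and determines the revenue loss as $\epsilon^{2/3}$ up to logarithmic factors. The balance between a safety margin and the cost of overshooting that gives this exponent also gives our $n^{1/3}$. Our lower bounds start, as theirs does, by revealing the state at the beginning of each phase, so that the policy becomes a deterministic schedule. Removing the logarithms and identifying the constant requires a comparison with Brownian motion that is uniform over all such schedules. This is the main step in the proof of Theorem~\ref{thm:cube}.

\section{System Model}
The pool has $n$ MMs. A free MM is taken by an internal job at rate $\alpha\geq0$, and a busy MM becomes free at rate $\beta>0$, independently across MMs. Let $X(t)$ be the number of free MMs.

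External jobs arrive at the RA as a Poisson process of rate $\lambda n$, where $\lambda>\beta$. The RA has an initially empty buffer of size $B\in\{0,1,\ldots,\infty\}$. A job that is neither submitted nor stored is lost at no cost. A job submitted when $X\geq1$ occupies a free MM and earns $r_s>0$. A job submitted when $X=0$ is rejected and discarded with a penalty $c_d>0$. The RA sees the outcome immediately.

Free samples of $X$ reach the RA as an independent Poisson process of rate $\mu\geq0$. The RA may also \emph{query} $X$ at any time for a price $c_q\in(0,\infty]$, where $c_q=\infty$ means that queries are unavailable. A policy may be randomized and may use everything that the RA has seen. The model of \cite{source} has $n=B=1$ and $c_q=\infty$. The model of \cite{linross} has $\alpha=\mu=B=0$ and $c_q=\infty$.

Let $S(t)$, $D(t)$ and $Q(t)$ count the acceptances, rejections and queries by time $t$. The \emph{loss} of a policy is
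\begin{align}
L=r_s\beta n-\limsup_{t\to\infty}\frac{\e[r_sS(t)-c_dD(t)-c_qQ(t)]}{t}.
\end{align}
Let $L_n(\mu,c_q)$ be its infimum over all policies, and let $L_n(\mu)=L_n(\mu,\infty)$. These are nonincreasing in $\mu$, since the RA can discard samples at random. Let $L_n^{\mathrm{ad}}(\mu)$ be the optimal loss under \emph{adaptive sampling}. Here there are no Poisson samples, and queries are free subject to $\limsup_t\e[Q(t)]/t\leq\mu$.

Only $\mu$ and $B$ may vary with $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\sim$ means that the ratio tends to one.

To rewrite the loss, give each MM a Poisson clock of rate $\beta$, whose ticks free the MM if it is busy. Let $N(t)$ count all ticks, so that $N$ is a Poisson process of rate $\beta n$. Let $V(t)$ count the ticks at free MMs together with the internal jobs. Put
\begin{align}
\gamma=\alpha+\beta,\qquad h=r_s\gamma.
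\end{align}
Then, $V$ has intensity $\gamma X$, and $X(t)=X(0)+N(t)-V(t)-S(t)$. Since $0\leq X\leq n$, we get
\begin{align}
L=\liminf_{t\to\infty}\frac1t\,\e\Big[h\int_0^tX\,du+c_dD(t)+c_qQ(t)\Big].\label{eq:loss}
\end{align}
We call the expression in brackets the \emph{cost}, and its first term the \emph{idle cost}.

\begin{remark}
If the RA sees $X$ and submits each arrival when $X\geq1$, then $X$ is dominated by an M/M/1 queue of load $\beta/\lambda$, and $L\leq h\beta/(\lambda-\beta)$. Thus, up to $O(1)$, the optimal loss is the price of not seeing the state. For $\lambda<\beta$, tracking is unnecessary. Submitting every arrival then gives a birth--death chain in which $X=0$ has exponentially small probability.
\end{remark}

\section{Main Results}
Each sample, query or rejection tells the RA the exact state. These events divide time into \emph{cycles}, and the \emph{age} $u$ of the estimate is the time since the current cycle began. Revealing $X(0)$ does not change the optimal loss, since the RA can force one rejection at the start. Within a cycle, we restart all counting processes from zero.

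Suppose that a cycle begins in state $x$, and that $a(u)$ jobs are submitted by age $u$. Define
\begin{align}
Z(u)=x+\beta nu-a(u),\qquad M(u)=N(u)-\beta nu.
\end{align}
The RA knows $Z$, which serves as its estimate of $X$. Before a rejection, we have
\begin{align}
X(u)=Z(u)+M(u)-V(u),\label{eq:X}
\end{align}
and the rejection age $\tau$ is the first age at which the right side is negative.

A \emph{pacing policy with margin} $g$ submits one job at an arrival instant of age $u$ if and only if $Z(u)\geq g(u)$ would hold after the submission. It submits at no other time, and is therefore feasible for every $B$. The next lemma shows that it keeps $X$ close to $g+M$.

\begin{lemma}\label{lem:pace}
Let $\rho=(\lambda-\beta)/2$, let $\Lambda$ count the arrivals, and put
\begin{align*}
H(u)&=\sup_{0\leq v\leq u}\{(\beta+\rho)n(u-v)-\Lambda(u)+\Lambda(v)\},\\
g^\sharp(u)&=\sup_{0\leq v\leq u}\{g(v)-\rho n(u-v)\}.
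\end{align*}
Under pacing with margin $g$, a rejection at age $u$ implies that $g(u)+M(u)-V(u)<0$. Before a rejection,
\begin{align}
X(u)\leq\max\{x-\rho nu,\,1+g^\sharp(u)\}+H(u)+M(u).\label{eq:pace}
\end{align}
Moreover, $\p(H(u)\geq y)\leq e^{-cy}$ for all $u,y\geq0$.
\end{lemma}

We prove Lemma~\ref{lem:pace} in Appendix~\ref{app:pace}.

We next describe the limiting problem. A \emph{curve} consists of a horizon $T\in(0,\infty)$ and a right-continuous step function $b:[0,T)\to\mathbb R$ with finitely many steps. Let $W$ be a standard Brownian motion, and let $Y$ be an independent exponential variable of rate $m\geq0$, with $Y=\infty$ if $m=0$. Put
\begin{align*}
\sigma=\inf\{u<T:b(u)+W(u)<0\},\qquad\zeta=\sigma\wedge T\wedge Y,
\end{align*}
where $\inf\emptyset=\infty$. For $q\in(0,1]$, define
\begin{align}
F(b,T)&=\e\Big[\int_0^\zeta(b+W)\,du+\one\{\zeta=\sigma\}+q\one\{\zeta=T\}\Big],\nonumber\\
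\Phi(m,q)&=\inf_{b,T:\ b(0)>0}\frac{F(b,T)}{\e[\zeta]}.\label{eq:Phi}
\end{align}
Curves with $b(0)\leq0$ have $\zeta=0$. The units of space and time that lead to this problem are
\begin{align}
s_n=\Big(\frac{c_d\beta n}{h}\Big)^{1/3},\qquad t_n=\frac{c_d}{hs_n}.
\end{align}
In time $t_n$, the noise $M$ has standard deviation $s_n$, and keeping $s_n$ MMs idle costs as much as one rejection.

\begin{theorem}\label{thm:cube}
Let $\lambda>\beta$ and $q=\min\{c_q/c_d,1\}$. If $\mu t_n\to m\in[0,\infty)$, then, for any buffer sizes,
\begin{align}
L_n(\mu,c_q)\sim\Phi(m,q)\,(h^2c_d\beta n)^{1/3}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:kappa}
We have $0<\Phi(m,q)<\infty$ for all $m\geq0$ and $q\in(0,1]$. The constant $\kappa=\Phi(0,1)$ satisfies
\begin{align}
1.39<\kappa\leq3\cdot2^{-2/3}<1.89.
\end{align}
\end{theorem}

Appendices~\ref{app:cube} and~\ref{app:kappa} contain the proofs. The upper bound in Theorem~\ref{thm:cube} comes from pacing with margin $s_nb(u/t_n)$, where $(b,T)$ is nearly optimal in \eqref{eq:Phi}. If the age reaches $Tt_n$, the RA buys a query or provokes a rejection, whichever is cheaper. A safeguard, described in the proof, handles unusually large samples. The upper bound on $\kappa$ comes from a linear margin: pause after each rejection, and then submit slightly faster than $\beta n$ until the next one.

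\begin{remark}
To first order, the buffer has no value, and neither do $o(n^{1/3})$ free samples per unit time or queries priced at $c_d$ or more.
\end{remark}

In \cite{linross}, turning a job away costs $c_1>0$, and admitting a job to a full system costs $c_2>c_1$. The cost rate equals $c_1\lambda n$ minus our revenue rate with $r_s=c_1$ and $c_d=c_2-c_1$. This gives the following.

\begin{corollary}
In the problem of Lin and Ross with $n$ servers of rate $\beta$ and arrival rate $\lambda n$, where $\lambda>\beta$ is fixed, the optimal cost per unit time is
\begin{align}
c_1(\lambda-\beta)n+(\kappa+o(1))\,\beta\,\big(c_1^2(c_2-c_1)n\big)^{1/3}.
\end{align}
\end{corollary}

We now turn to faster sampling, where the solution is explicit. Put
\begin{align}
\nu=\frac{\beta n}{\mu},\qquad\ell=\log\frac{\mu^3}{n},\qquad G=h\sqrt{\nu\ell}.
\end{align}

\begin{theorem}\label{thm:fresh}
Let $\lambda>\beta$, $\mu/n^{1/3}\to\infty$ and $\mu(\log n)/n\to0$. Then, for any buffer sizes,
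\begin{align}
L_n(\mu)\sim\frac{\sqrt\pi}{2}\,G,\qquad L_n^{\mathrm{ad}}(\mu)\sim\frac23\,G.
\end{align}
Both constants are approached, as $n\to\infty$ and then $\varepsilon\downarrow0$, by pacing with margin
\begin{align}
g(u)=\sqrt{(1+\varepsilon)\beta n\ell\,(u+\varepsilon/\mu)}+\sqrt\nu.\label{eq:margin}
\end{align}
Under adaptive sampling, the RA queries when the age reaches $1/\mu$.
\end{theorem}

\begin{theorem}\label{thm:fast}
Let $\lambda>\beta$ and $cn/\log n\leq\mu\leq n$ for a fixed $c>0$. Then, $L_n(\mu)=\Theta(n/\mu)$ for any buffer sizes.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fresh}. In the range of Theorem~\ref{thm:fresh}, Poisson sampling needs $9\pi/16\approx1.77$ times as many samples as the best sampling rule to reach the same loss. The theorem also shows how to divide a sampling budget.

\begin{corollary}\label{cor:alloc}
Consider a fixed number of pools of sizes $n_i=\Theta(n)$, each with its own job stream and with $\lambda_i>\beta_i$. There are no queries, and the Poisson sampling rates satisfy $\sum_i\mu_i\leq\Omega$, where $\Omega/n^{1/3}\to\infty$ and $\Omega(\log n)/n\to0$. Let $w_i=(h_i^2\beta_in_i)^{1/3}$. Then, $\mu_i=\Omega w_i/\sum_jw_j$ is asymptotically optimal, and the optimal total loss is asymptotic to
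\begin{align}
\frac{\sqrt\pi}{2}\Big(\sum_iw_i\Big)^{3/2}\sqrt{\frac{\log(\Omega^3/n)}{\Omega}}.
\end{align}
\end{corollary}

The proof is in Appendix~\ref{app:bench}. This allocation does not depend on the penalties or on the arrival rates.

\section{Comparison with Benchmark Policies}
Pacing uses both the age of the estimate and the information carried by rejections. We compare it with two classes of policies without queries, each of which gives up one of these.
\begin{enumerate}
\item \emph{Last-sample policies} ($\mu>0$): Between consecutive samples, the RA submits at most as many jobs as there were free MMs in the earlier sample.
\item \emph{Open-loop policies} ($\mu=0$): The submissions depend only on time, the arrivals and private randomness. Examples are a token bucket and a threshold on the time since the last submission.
\end{enumerate}

\begin{theorem}\label{thm:bench}
Every last-sample policy has $L\geq h\beta n/(\mu+\gamma)$. For large $n$, every open-loop policy has $L\geq c\sqrt n$.
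\end{theorem}

The proof is in Appendix~\ref{app:bench}. Thus, open-loop policies lose a factor of order at least $n^{1/6}$ against the optimum. Last-sample policies are worse than the optimum by an unbounded factor throughout the first two regimes.

\section{Conclusion}
We determined the revenue that is lost to stale information in a large overloaded pool of identical MMs, for all sampling rates up to $n$. Rejections alone keep the loss at order $n^{1/3}$, and samples have no first-order effect until their rate reaches the same order. In each regime, it suffices to keep a margin that is a function of the age of the estimate. The exact value of $\kappa$ remains open, as do the critical load $\lambda=\beta$, delayed feedback and non-exponential service times.

\appendices

\section{Proof of Lemma \ref{lem:pace}}\label{app:pace}
Every submission leaves $Z(u)\geq g(u)$, and a rejection makes the right side of \eqref{eq:X} negative. This proves the first claim.

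Let $v$ be the age of the last arrival in $(0,u]$ at which no job was submitted. Then, $Z(v)<g(v)+1$. If there is no such arrival, take $v=0$, so that $Z(v)=x$. Every arrival in $(v,u]$ triggers a submission, and hence
\begin{align*}
Z(u)&=Z(v)+\beta n(u-v)-\Lambda(u)+\Lambda(v)\\
&\leq Z(v)-\rho n(u-v)+H(u).
\end{align*}
Since $V\geq0$, this gives \eqref{eq:pace}.

Since $\beta+\rho<\lambda$, we can choose $c>0$ with $c(\beta+\rho)\leq\lambda(1-e^{-c})$. Then, $\exp\{c((\beta+\rho)nv-\Lambda(v))\}$ is a supermartingale in $v$. Reversing time on $[0,u]$ and applying the maximal inequality gives the tail bound.

\section{Proof of Theorem \ref{thm:cube}}\label{app:cube}
By \emph{scaled units}, we mean that ages are divided by $t_n$, the processes $X,Z,M,V,H$ by $s_n$, and costs by $c_d$. In these units, the idle cost rate is $X$, a rejection costs $1$, and samples have rate $m_n=\mu t_n$. The process $V$ has compensator $\gamma t_n\int X\,du$. Also, $M(u)$ has variance $u$, and $M$ converges weakly to $W$ by Donsker's theorem.

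\subsection{Lower Bound}
Condition on the entire arrival process and on the private randomness of the RA. These are independent of the MM clocks and the sampling times. Until a cycle ends, the RA learns only that its jobs were accepted. Hence, given the past, it follows a deterministic \emph{plan}. This consists of a submission count $a(u)$, which is finite at finite ages, and a query age $T\in[0,\infty]$. We run the plan without regard to the next sample, and put $\tau=\infty$ if no rejection precedes the query. The cycle has length $\tau\wedge T\wedge Y$, where the age $Y$ of the next sample is independent of this run. Appendix~\ref{app:fresh} uses the same reduction.

Work in scaled units, and lower the price of a query to $q$. Let $\theta=\Phi(m,q)$ and fix $K\geq1$. For $T\leq K$ and $v\in[0,T]\cup\{\infty\}$, put
\begin{align*}
\varphi_T(v)=q^{\one\{v=\infty\}}e^{-m(v\wedge T)}-\theta\int_0^{v\wedge T}e^{-mu}\,du.
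\end{align*}
This function is nonincreasing in $v$ and takes values in $[-\theta K,1]$. Integrating out $Y$ in \eqref{eq:Phi} shows that every curve satisfies
\begin{align}
\e\Big[\int_0^{\sigma\wedge T}e^{-mu}(b+W)\,du+\varphi_T(\sigma)\Big]\geq0.\label{eq:star}
\end{align}
For a plan, let $J$ be the mean cost of the cycle minus $\theta$ times its mean length. In the same way, $J$ equals
\begin{align}
\e\Big[\int_0^{\tau\wedge T}e^{-mu}X\,du+\varphi_T(\tau)\Big]\label{eq:J}
\end{align}
with $m_n$ in place of $m$. We claim that $J\geq-o(1)$, uniformly over initial states and plans with $T\leq K$. Fix $\eta,\delta,\varepsilon>0$.

\emph{Step 1: Simplifying the plan.} If $\p(\tau>u)\leq\eta$ for some $u<T$, move the query to the first such age, after any submissions at that age. This raises $J$ by at most $(1+\theta K)\eta$. Then, delete the submissions made at the query age itself. This does not raise $J$, since $q\leq1$. Now, either $\tau<T$ or $\tau=\infty$, and $\p(\tau>u)>\eta$ for all $u<T$.

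If $T\leq\delta$, then $J\geq-\theta\delta$. If $\e\int_0^{\tau\wedge T}X\,du\geq\theta Ke^{(m+1)K}$, then $J\geq0$ for large $n$. Suppose that neither holds. Then, $J$ differs from \eqref{eq:J} by $o(1)$, and $\e[V(\tau\wedge T)]=O(t_n)$. By \eqref{eq:X} and $X\geq0$, for $u<T$,
\begin{align*}
\e[X(u);\tau>u]\geq\eta Z(u)^+-\sqrt u-\e[V(\tau\wedge T)].
\end{align*}
Therefore,
\begin{align}
\int_0^TZ(u)^+du=O(1).\label{eq:Zplus}
\end{align}
These estimates are uniform over the remaining plans.

\emph{Step 2: Comparison with Brownian motion.} Let $\xi=M(\delta)$ and $T'=T-\delta$. Since $Z$ is deterministic and piecewise linear, there is a curve $(z,T')$ with $|z(u)-Z(\delta+u)|\leq\varepsilon$. By the Skorokhod representation, we can construct a Brownian motion $W$, independent of the history up to age $\delta$, such that the event
\begin{align*}
\mathcal G=\Big\{\sup_{u\leq K}|M(\delta+u)-\xi-W(u)|\leq\varepsilon,\ V(\tau\wedge T)\leq\varepsilon\Big\}
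\end{align*}
has probability $1-o(1)$. This is uniform over plans, because $M$ does not depend on the plan.

For $y\in\mathbb R$, let $\sigma_y$ be the crossing time of the curve $(y+z,T')$, and put
\begin{align*}
I_y=\int_0^{\sigma_y\wedge T'}e^{-mu}(y+z+W)\,du,\quad f(y)=\e[\varphi_{T'}(\sigma_y)].
\end{align*}
On $\mathcal G\cap\{\tau>\delta\}$, the right side of \eqref{eq:X} at age $\delta+u<T$ is within $3\varepsilon$ of $\xi+z(u)+W(u)$, up to and including the rejection. Hence,
\begin{align*}
\sigma_{\xi-3\varepsilon}\leq\tau-\delta\leq\sigma_{\xi+3\varepsilon},
\end{align*}
and consequently,
\begin{align*}
&\int_\delta^{\tau\wedge T}e^{-m(u-\delta)}X\,du+\varphi_{T'}(\tau-\delta)\\
&\qquad\geq I_{\xi-3\varepsilon}+\varphi_{T'}(\sigma_{\xi+3\varepsilon}).
\end{align*}
Outside $\mathcal G$, this inequality fails by at most $I_{\xi-3\varepsilon}+1+\theta K$. By \eqref{eq:Zplus}, we have $I_{\xi-3\varepsilon}\leq O(1)+K(|\xi|+\sup_{[0,K]}|W|)$, which is bounded in $L^2$. The expected failure is therefore $o(1)$. Ages up to $\delta$ contribute at least $-\theta\delta$ to \eqref{eq:J}. Thus,
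\begin{align*}
J\geq{}&e^{-m\delta}\,\e\big[I_{\xi-3\varepsilon}+\varphi_{T'}(\sigma_{\xi+3\varepsilon});\tau>\delta\big]-\theta\delta-o(1).
\end{align*}
Condition on the history up to age $\delta$. By \eqref{eq:star}, $\e[I_y]+f(y)\geq0$ for every $y$. Since $f$ is nonincreasing, we get
\begin{align*}
J\geq-\e[f(\xi-3\varepsilon)-f(\xi+3\varepsilon)]-\theta\delta-o(1).
\end{align*}
The function $f$ depends on the plan and may be very steep, but its total variation is at most $1+\theta K$. By Fubini's theorem and the central limit theorem, the last expectation is at most
\begin{align*}
(1+\theta K)\sup_y\p(|\xi-y|\leq3\varepsilon)\leq\frac{6\varepsilon(1+\theta K)}{\sqrt{2\pi\delta}}+o(1).
\end{align*}
Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $\delta,\eta\downarrow0$. This proves the claim, so that $J\geq-\epsilon_n$ for a sequence $\epsilon_n\downarrow0$.

\emph{Step 3: Summing over cycles.} Take any policy of finite loss and a scaled horizon $t$. Insert a query whenever the age reaches $K$, and another at time $t$. The policy ignores their answers. The mean cost $\bar C$ of the modified run exceeds the original one by at most $t/K+1$. Every cycle now follows a plan with $T\leq K$, and the mean number of cycles is at most $\bar C/q+m_nt$. Therefore,
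\begin{align*}
\bar C-\theta t\geq-\epsilon_n(\bar C/q+m_nt).
\end{align*}
Divide by $t$, and let $t$, $n$ and $K$ tend to infinity in this order. We obtain $\liminf_nL_n(\mu,c_q)t_n/c_d\geq\theta$. Finally, $c_d/t_n=(h^2c_d\beta n)^{1/3}$.

\subsection{Upper Bound}
We begin in the original units. To \emph{flush} is to submit at every arrival until a rejection, ignoring samples. During a flush from state $y$, the process $X+1$ is dominated by a random walk that starts at $y+1$, rises at rate $\beta n$, falls at rate $\lambda n$, and stops at zero. Dynkin's formula for this walk and its square shows that a flush has mean duration at most $C(y+1)/n$ and mean idle cost at most $C(y+1)^2/n$.

Fix a curve $(b,T)$ with $b(0)>0$. After an initial flush, the policy works in rounds, each of which starts in a known state $x\leq n^{2/5}$.
\begin{itemize}
\item Pace with margin $s_nb(u/t_n)$ until a rejection, a sample, or age $Tt_n$.
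\item At age $Tt_n$, query if $c_q\leq c_d$, and flush otherwise.
\item If a sample or query reports more than $n^{2/5}$ free MMs, flush before starting the next round.
\end{itemize}
We show that, uniformly in $x$, a round has mean cost at most $c_d(F(b,T)+o(1))$ and mean length at least $t_n(\e[\zeta]-o(1))$. It suffices to treat an arbitrary sequence $x=x_n\leq n^{2/5}$.

Outside an event whose probability decays faster than every power of $n$, we have $H\leq\log^2n$ and $|M|\leq n^{0.35}$ on $[0,Tt_n]$. For $H$, apply Lemma~\ref{lem:pace} on a grid of spacing $1/n$, noting that $H$ rises by at most $\beta+\rho$ between grid points. For $M$, use the exponential maximal inequality and $\beta nt_n=O(n^{2/3})$. When these bounds hold and $n$ is large, \eqref{eq:pace} gives $X\leq2n^{2/5}$ during pacing, and $X\leq n^{2/5}$ after age $n^{-1/2}$. A sample precedes that age with probability $O(n^{-1/6})$. Hence, the third rule is used with probability $o(1)$, and the mean idle cost of flushing is $o(1)$ per round.

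Now pass to scaled units, and run the pacing phase without regard to the independent sample. By \eqref{eq:pace},
\begin{align}
X(u)\leq\frac{(x-\rho nt_nu)^+}{s_n}+C+\sup_{[0,T]}H+\sup_{[0,T]}|M|.\label{eq:dom}
\end{align}
The first term has integral $O(x^2/n)=o(1)$, and the other terms are bounded in $L^2$. In particular, $\e[V(\tau\wedge T)]\to0$. By coupling and passing to subsequences, we may assume that $M\to W$ and $H\to0$ uniformly, and that $V(\tau\wedge T)\to0$, almost surely.

Almost surely, $b+W$ and its left limits are nonzero at the endpoints of the steps, and $b+W$ has no local minimum equal to zero. Thus, $b+W$ is bounded away from zero on $[0,u]\cap[0,T)$ for every $u<\sigma$. By Lemma~\ref{lem:pace}, there is eventually no rejection in this set.

Next, let $u>0$ be a continuity point of $b$. Since $nt_n/s_n\to\infty$ and $x=o(nt_n)$, the scaled right side of \eqref{eq:pace} tends to $b(u)+W(u)$. If this limit is negative, then eventually $\tau\leq u$. When $\sigma<T$, such points exist arbitrarily close to $\sigma$. Therefore, $\tau\to\sigma$ on $\{\sigma<T\}$, and eventually $\tau=\infty$ on $\{\sigma=\infty\}$. We have also shown that $\limsup_nX(u)\leq b(u)+W(u)$ for almost every $u<\sigma\wedge T$.

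The age of the next sample converges in distribution to $Y$, and $\p(Y=\sigma\wedge T)=0$. The reverse Fatou lemma, justified by \eqref{eq:dom}, now gives the bound on the mean cost. Bounded convergence gives the bound on the mean length.

Finally, the round in progress at time $t$ has a mean remaining length that is bounded in $t$. In the original units, the mean number of rounds begun by $t$ is therefore at most $(t+O(1))/(t_n(\e[\zeta]-o(1)))$. Thus,
\begin{align*}
L\leq\frac{c_d}{t_n}\Big(\frac{F(b,T)}{\e[\zeta]}+o(1)\Big).
\end{align*}
Taking the infimum over curves, and using $\Phi>0$ from Theorem~\ref{thm:kappa}, completes the proof.

\section{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}
Any curve with $b(0)>0$ shows that $\Phi$ is finite. For the upper bound on $\kappa$, consider the line $b(u)=a-vu$ on $[0,\infty)$, with $a,v>0$. Optional stopping for $b+W$ and its square gives
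\begin{align*}
\e[\sigma]=\frac av,\qquad\e\int_0^\sigma(b+W)\,du=\frac{a^2}{2v}+\frac{a}{2v^2}.
\end{align*}
For $m=0$ and $q=1$, the ratio in \eqref{eq:Phi} is then $a/2+1/(2v)+v/a$. This equals $3\cdot2^{-2/3}$ at $a=1/v=2^{1/3}$. To obtain a curve, take a step function on $[0,T)$ between $b$ and $b+\varepsilon$. The crossing time and the integral are both monotone in the boundary, so we recover the same value as $T\to\infty$ and $\varepsilon\downarrow0$.

For the lower bounds, we use the sharp Nash inequality on the line \cite{nash}. For $p\in H^1(\mathbb R)\cap L^1(\mathbb R)$,
\begin{align}
\|p\|_2^6\leq\frac{27}{16\pi^2}\|p'\|_2^2\,\|p\|_1^4.\label{eq:nash}
\end{align}
Fix a curve with $b(0)>0$. For $0<u<T$, let $p_u$ be the sub-probability density of $b(u)+W(u)$ on $\{\sigma>u\}$, and put
\begin{align*}
P(u)=\int p_u,\quad A(u)=\int xp_u(x)\,dx,\quad y(u)=\int p_u^2.
\end{align*}
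Here, $0<P\leq1$. On each step, $p_u$ solves the heat equation on $(0,\infty)$ with zero boundary value, so that $y'=-\|\partial_xp_u\|_2^2$. At a jump of $b$, the density is translated and truncated, which cannot increase $y$. Hence, \eqref{eq:nash} gives
\begin{align*}
y(u)^{-2}\geq\frac{32\pi^2}{27}\,w(u),\qquad w(u)=\int_0^uP(v)^{-4}dv.
\end{align*}
For any $r>0$, integrate $1\leq(1-x/r)^++x/r$ against $p_u$. The Cauchy--Schwarz inequality gives $P\leq\sqrt{yr/3}+A/r$. Taking $r=4P^2/(3y)$, we get
\begin{align*}
A\geq\frac{4P^3}{9y}\geq c_*P^3\sqrt w,\qquad c_*^2=\frac{512\pi^2}{2187}.
\end{align*}
Since $du=P^4dw$, for all $\theta>0$ and $v\leq T$,
\begin{align*}
\int_0^v(A-\theta P)\,du\geq\int_0^\infty\min_{0\leq s\leq1}\{c_*s^7\sqrt w-\theta s^5\}\,dw.
\end{align*}
Let $w_0=(5\theta/(7c_*))^2$. The minimizer is $s=1$ for $w\leq w_0$, and $s=(w_0/w)^{1/4}$ for $w>w_0$. These two ranges contribute $-\frac{11}{21}\theta w_0$ and $-\frac87\theta w_0$. Their sum is $-(\theta/\kappa_0)^3$, where
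\begin{align*}
\kappa_0=(147c_*^2/125)^{1/3}>1.39.
\end{align*}
Take $\theta=\kappa_0d^{1/3}$ with $0<d\leq q$, and average over $v=T\wedge Y$. This gives
\begin{align*}
\e\int_0^\zeta(b+W)\,du\geq\kappa_0d^{1/3}\e[\zeta]-d.
\end{align*}
The other two terms of $F$ add up to at least $d\,\p(\zeta<Y)=d(1-m\e[\zeta])$. Therefore,
\begin{align*}
\Phi(m,q)\geq\kappa_0d^{1/3}-dm.
\end{align*}
This is positive for small $d$. For $m=0$ and $d=q=1$, it gives $\kappa\geq\kappa_0$.

\section{Proof of Theorems \ref{thm:fresh} \& \ref{thm:fast}}\label{app:fresh}
We work in the original units. Under the assumptions of Theorem~\ref{thm:fresh},
\begin{align}
\ell\to\infty,\quad\ell=o(\nu),\quad G/\mu=h\sqrt{\beta\ell}\,e^{-\ell/2}\to0.\label{eq:regime}
\end{align}

\subsection{Lower Bounds}
For a plan and a deterministic age $t\leq T$, let
\begin{align*}
\Gamma(t)=h\,\e\int_0^{t\wedge\tau}X\,du+c_d\,\p(\tau\leq t).
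\end{align*}
Before a rejection, $Z+M=X+V\geq0$. Also, $\e[V(t\wedge\tau)]=\gamma\e\int_0^{t\wedge\tau}X\,du$. Hence,
\begin{align}
\Gamma(t)\geq\frac{h}{1+\gamma t}\int_0^t\e[Z(u)+M(u);\tau>u]\,du.\label{eq:free}
\end{align}
Moreover, $Z(u)+M(u)<0$ implies that $\tau\leq u$.

\emph{Theorem \ref{thm:fresh}.} Fix $K\geq1$. We claim that, uniformly over initial states, plans and $t\leq T\wedge(K/\mu)$,
\begin{align}
\Gamma(t)\geq\frac G\mu\Big(\frac23(\mu t)^{3/2}-o(1)\Big).\label{eq:Gamma}
\end{align}
Fix $\varepsilon\in(0,1)$, and let $p_0=e^{-(1-\varepsilon)\ell/2}$. By \eqref{eq:regime}, $G/\mu=o(p_0)$. Hence, the claim holds if $\p(\tau\leq t)\geq p_0$.

Suppose that $\p(\tau\leq t)<p_0$. We use the standard moderate deviation estimate for a Poisson variable $\Pi$ of mean $y$. If $z\to\infty$ and $z=o(\sqrt y)$, then $\log\p(\Pi<y-z\sqrt y)\sim-z^2/2$. Take $z=(1-\varepsilon)\sqrt\ell$. For large $n$ and all $u\in[\varepsilon/\mu,t]$, we get
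\begin{align*}
\p\big(M(u)<-z\sqrt{\beta nu}\big)>p_0>\p\big(M(u)<-Z(u)\big).
\end{align*}
Thus, $Z(u)\geq z\sqrt{\beta nu}$. Since $\e|M(u)|\leq\sqrt{\beta nu}$, it follows that
\begin{align*}
\e[Z(u)+M(u);\tau>u]\geq\big((1-p_0)z-1\big)\sqrt{\beta nu}.
\end{align*}
Substituting in \eqref{eq:free}, and letting $\varepsilon\downarrow0$ after $n\to\infty$, proves \eqref{eq:Gamma}.

Under Poisson sampling, $T=\infty$, and a cycle has mean cost $\e[\Gamma(Y)]$, where $Y$ is exponential with rate $\mu$. On average, at least $\mu t$ cycles begin by time $t$. The last one has mean cost at most $hn/\mu+c_d$ after $t$. Letting $K\to\infty$ gives
\begin{align*}
\liminf_n\frac{L_n(\mu)}{G}\geq\frac23\int_0^\infty y^{3/2}e^{-y}dy=\frac{\sqrt\pi}{2}.
\end{align*}

Under adaptive sampling, insert a free query whenever the age reaches $K/\mu$, and another at time $t$. Since $\frac23y^{3/2}\geq y-\frac13$, \eqref{eq:Gamma} shows that a cycle has mean cost at least $GT-(G/\mu)(\frac13+o(1))$, while its length is at most $T$. There are at most $Q(t)+D(t)+\mu t/K+1$ cycles. Summing over them shows that every feasible policy satisfies
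\begin{align*}
L\geq G-\frac G\mu\Big(\frac13+o(1)\Big)\Big(\mu+\frac{L}{c_d}+\frac\mu K\Big).
\end{align*}
Since $G/\mu\to0$ and $K$ is arbitrary, $\liminf_nL_n^{\mathrm{ad}}(\mu)/G\geq2/3$.

\emph{Theorem \ref{thm:fast}.} Here, $\beta\leq\nu\leq C\log n$. Take $t=c_0/\mu$, with the constant $c_0>0$ so small that $\p(N(t)=0)=e^{-c_0\nu}\geq n^{-1/2}$. If $\p(\tau\leq t)\geq n^{-1/2}$, then $\Gamma(t)\geq c_dn^{-1/2}$, which exceeds $n/\mu^2$ for large $n$.

Otherwise, $a(t)\leq x$, because $a(t)>x$ and $N(t)=0$ would force a rejection. Then, $Z+M\geq N$ on $[0,t]$. By the Cauchy--Schwarz inequality, $\e[N(u);\tau>u]\geq\beta nu-O(n^{-1/4}\log n)$. Hence, \eqref{eq:free} gives $\Gamma(t)\geq cn/\mu^2$.

In both cases, $\e[\Gamma(Y)]\geq e^{-c_0}\Gamma(t)$. Summing over cycles as before shows that $L_n(\mu)$ is at least a constant times $n/\mu$.

\subsection{Upper Bounds}
Let $Y$ be the age at which a cycle ends if there is no rejection. It is exponential with rate $\mu$ under Poisson sampling, and it equals $1/\mu$ under our adaptive rule. That rule is feasible, because its queries are at least $1/\mu$ apart. In both cases, $Y$ is independent of $M$ and $H$.

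Consider pacing with margin $g=g_0+k$, where $g_0\geq0$ is nondecreasing and $k\geq0$. Then, $g^\sharp=g$. Put
\begin{align*}
p&=\p\big(g_0(u)+M(u)<0\text{ for some }u\leq Y\big),\\
U&=h\mu\,\e\int_0^Yg\,du+C_0\Big(\sqrt\nu+\frac{\e[g(Y)^2]}{\nu}\Big).
\end{align*}
We claim that there are constants $C_0$ and $\nu_0\geq1$ such that, if $\nu\geq\nu_0$ and $p+U/\mu\to0$, then
\begin{align}
L\leq(1+o(1))\Big(U+c_d\mu p+\frac{c_dU}{r_s\max\{1,k\}}\Big).\label{eq:upper}
\end{align}

The main point is to control the free MMs that one cycle passes to the next. Let a cycle start at $x$ and end at $x'$. Put
\begin{align*}
y=(x-\rho nY)^+,\quad\chi=H(Y)+|M(Y)|,\quad w=x^2-\e[y^2].
\end{align*}
By Lemma~\ref{lem:pace}, $\e[\chi^2]\leq C\nu$ and $x'\leq\max\{y,1+g(Y)\}+\chi$. The latter also holds after a rejection, when $x'=0$. Thus, $x'^2\leq(y+\chi)^2+(1+g(Y)+\chi)^2$, and
\begin{align*}
\e[x'^2]-x^2\leq-w+Cx\sqrt\nu+C\big(\nu+\e[g(Y)^2]\big).
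\end{align*}
Since $\p(Y\geq1/\mu)\geq1/e$, we have
\begin{align*}
w\geq x\,\e[\min\{x,\rho nY\}]\geq cx\min\{x,\nu\}.
\end{align*}
If $x\geq\nu$ and $\nu_0$ is large, then $Cx\sqrt\nu\leq w/2$. If $x<\nu$, then $Cx\sqrt\nu\leq w/2+C^2\nu/(2c)$. In both cases, with a larger $C$,
\begin{align}
\e[x'^2]-x^2\leq-w/2+C\big(\nu+\e[g(Y)^2]\big).\label{eq:drift}
\end{align}
By \eqref{eq:pace}, the mean idle cost of the cycle is at most
\begin{align*}
\frac{hw}{2\rho n}+h\,\e\int_0^Yg\,du+\frac{C\sqrt\nu}{\mu}.
\end{align*}
Add $h/(\rho n)$ times \eqref{eq:drift}. The terms in $w$ cancel, and $1/n=\beta/(\mu\nu)$. Hence, for a suitable $C_0$, the mean idle cost plus the mean increment of $hx^2/(\rho n)$ is at most $U/\mu$.

Let $\bar K(t)$ be the mean number of cycles begun by time $t$. It is finite, since each rejection requires an arrival. Telescoping gives
\begin{align*}
r_s\e[V(t)]=h\,\e\int_0^tX\,du\leq\frac U\mu\bar K(t)+\frac{hn}{\rho}.
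\end{align*}
By Lemma~\ref{lem:pace}, a rejection requires either the event that defines $p$, or that the integer $V$ has exceeded $k$ within the cycle. Thus,
\begin{align*}
\e[D(t)]&\leq p\bar K(t)+\frac{\e[V(t)]}{\max\{1,k\}},\\
\bar K(t)&\leq1+\mu t+\e[D(t)].
\end{align*}
The last three inequalities give $\limsup_t\bar K(t)/t\leq(1+o(1))\mu$, and then \eqref{eq:upper}.

\emph{Theorem \ref{thm:fresh}.} Take $g$ from \eqref{eq:margin}, with $k=\sqrt\nu$. Since $e^{-s}-1+s\leq s^2/2$ for $s\geq0$, Doob's inequality gives
\begin{align*}
\p\Big(\inf_{v\leq u}M(v)\leq-r\Big)\leq e^{-r^2/(2\beta nu)},\qquad r>0.
\end{align*}
On the interval $[(j-1)\varepsilon/\mu,j\varepsilon/\mu]$, we have $g_0^2\geq(1+\varepsilon)\beta n\ell j\varepsilon/\mu$. A crossing there has probability at most $e^{-(1+\varepsilon)\ell/2}$. On average, at most $1+1/\varepsilon$ of these intervals meet $[0,Y]$. By \eqref{eq:regime}, $\mu p=o(G)$.

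Moreover, $\sqrt\nu=o(G)$ and $\e[g(Y)^2]/\nu=O(\ell)=o(G)$. Since $k\to\infty$, \eqref{eq:upper} yields
\begin{align*}
\limsup_n\frac LG\leq\sqrt{1+\varepsilon}\;\e\int_0^{\mu Y}\sqrt{v+\varepsilon}\,dv.
\end{align*}
As $\varepsilon\downarrow0$, this tends to $\sqrt\pi/2$ for exponential $Y$, and to $2/3$ for $Y=1/\mu$.

\emph{Theorem \ref{thm:fast}.} Take $g_0(u)=\beta nu$ and $k=0$. Then, $g_0+M=N\geq0$, so that $p=0$. Also, $U=O(\nu)$ and $\nu/\mu\to0$. If $\nu\geq\nu_0$, then \eqref{eq:upper} gives $L=O(n/\mu)$. If $\nu<\nu_0$, thin the samples to rate $\beta n/\nu_0$. This gives $L=O(1)$, which is $O(n/\mu)$ since $\mu\leq n$.

\section{Proof of Corollary \ref{cor:alloc} \& Theorem \ref{thm:bench}}\label{app:bench}
\emph{Corollary \ref{cor:alloc}.} Take any sequence of feasible allocations, and add $\varepsilon\Omega$ to every rate. This cannot increase the optimal losses. The new rates $\mu_i'$ are $\Theta(\Omega)$, so that $\log(\mu_i'^3/n_i)\sim\log(\Omega^3/n)$. By Theorem~\ref{thm:fresh}, the new total loss is asymptotic to
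\begin{align*}
\frac{\sqrt\pi}{2}\sqrt{\log(\Omega^3/n)}\,\sum_i\frac{w_i^{3/2}}{\sqrt{\mu_i'}}.
\end{align*}
By H\"older's inequality, the sum is at least $(\sum_iw_i)^{3/2}(\sum_i\mu_i')^{-1/2}$. Letting $\varepsilon\downarrow0$ gives the lower bound. Applying Theorem~\ref{thm:fresh} to the stated allocation shows that it is attained.

\emph{Theorem \ref{thm:bench}.} For a last-sample policy, measure time from a sample, and run the policy as though the next sample never came. Then, $X(u)\geq N(u)-V(u)$. Hence, $\bar x(u)=\e[X(u)]$, conditioned on the past, satisfies $\bar x(u)+\gamma\int_0^u\bar x\,dv\geq\beta nu$. Multiplying by $e^{-\mu u}$ and integrating gives
\begin{align*}
\int_0^\infty e^{-\mu u}\bar x(u)\,du\geq\frac{\beta n}{\mu(\mu+\gamma)}.
\end{align*}
The left side is the mean integral of $X$ up to the next sample. Samples occur at rate $\mu$, so the first claim follows from \eqref{eq:loss}.

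For an open-loop policy, let $\Delta$ denote increments over $(v,v+1]$, and let $A$ be the number of submissions in this window. Since $A=\Delta S+\Delta D$,
\begin{align*}
|\Delta N-A|\leq X(v)+X(v+1)+\Delta V+\Delta D.
\end{align*}
The variable $\Delta N$ is Poisson with mean $\beta n$ and is independent of $A$. By the central limit theorem, the left side has mean at least $c\sqrt n$ for large $n$. Integrating over $v\in[0,t-1]$ gives
\begin{align*}
(2+\gamma)\,\e\int_0^tX\,du+\e[D(t)]\geq c\sqrt n\,(t-1).
\end{align*}
The second claim now follows from \eqref{eq:loss}.

\begin{thebibliography}{11}
\bibitem{source} S.~Liyanaarachchi and S.~Ulukus. Age of estimates: When to submit jobs to a Markov machine to maximize revenue. arXiv:2507.22865, 2025.
\bibitem{linross} K.~Y. Lin and S.~M. Ross. Admission control with incomplete information of a queueing system. \emph{Operations Research}, 51(4):645--654, 2003.
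\bibitem{akar} N.~Akar and S.~Ulukus. Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness. \emph{IEEE Transactions on Communications}, 72(12):7705--7714, 2024.
\bibitem{multi} S.~Liyanaarachchi and S.~Ulukus. Optimum monitoring and job assignment with multiple Markov machines. arXiv:2501.18572, 2025.
\bibitem{banerjee} S.~Banerjee and S.~Ulukus. Tracking and assigning jobs to a Markov machine. arXiv:2502.14783, 2025.
\bibitem{chadaga} S.~Chadaga and E.~Modiano. Load balancing with partial queue information: Threshold optimality and indexability. arXiv:2609.28219, 2026.
\bibitem{bond} A.~Bond and S.~I. Khilji. Budgeted admission from timestamped capacity records in shared clusters. arXiv:2610.28392, 2026.
\bibitem{bray} R.~L. Bray. The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538, 2026.
\bibitem{honhon} D.~Honhon and S.~Seshadri. Admission control with incomplete information to a finite buffer queue. \emph{Probability in the Engineering and Informational Sciences}, 21(1), 2007.
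\bibitem{moving} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah. Learning to price against a moving target. In \emph{ICML}, 2021. arXiv:2106.04689.
\bibitem{nash} E.~A. Carlen and M.~Loss. Sharp constant in Nash's inequality. \emph{International Mathematics Research Notices}, 1993(7):213--215, 1993.
\end{thebibliography}

\end{document}
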